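\documentclass[aps,pre,preprint]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}\ }
\newcommand{\pf}{\smallskip\noindent{\em Proof.}\ }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Selfish choice of stochastic strategies in the Minority Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We let each agent in the linear-payoff Minority Game choose its own
probability $\theta$ of playing the worse of its two strategies. We consider
random histories, infinite-time payoffs, a finite menu of values of $\theta$,
and $N\to\infty$ at small $\alpha=2^m/N$. If the menu consists of $1/2$ and
some smaller values, we prove that every symmetric Nash equilibrium lies close
to the phase transition, and that its mean $\sigma^2/N$ tends to $1/8$, exactly
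half the coin-toss value. If the menu contains $0$ and $1$, and agents make
rare mistakes, every symmetric equilibrium splits the population into a crowd
and an anticrowd. The mean $\sigma^2/N$ then vanishes as $\alpha$, and then the
mistake rate, tend to zero. Finally, with real or random histories, a simple
rule for learning $\theta\in[0,1/2]$ takes any game that is efficient without
noise to its critical surface, in time average.
\end{abstract}

\maketitle

The Minority Game (MG) \cite{cz} asks whether $N$ selfish agents, who see only
the last $m$ outcomes, can share a scarce resource better than by tossing
coins. Waste is measured by the fluctuation $\sigma$ in the number of agents
taking one of two options, and coin tossing gives $\sigma^2=N/4$. When
$\alpha=2^m/N$ is small, agents who always follow their best strategy form
crowds and do far worse than this \cite{savit}. Cavagna {\em et al.}
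\cite{tmg} found that decision noise can repair the damage. Hart {\em et al.}
\cite{hart} explained why: if each agent plays the worse of its two strategies
with probability $\theta\le1/2$, an anticrowd builds up against the crowd.
Later work treated mixtures of noise levels \cite{mixed}, and populations
containing trend followers or contrarians \cite{dgm,zhong}. In these studies
the rules are assigned from outside. It is not clear that selfish agents would
accept the noise, or that they would choose the right amount of it.

Here we let them choose. In the setting of the abstract, selfish choice within
the range $\theta\le1/2$ replaces the divergence of $\sigma^2/N$ at small
$\alpha$ by an exact plateau at $1/8$, which is nearly optimal for that range
(Theorem 1). If $\theta=0$ and $\theta=1$ are both available and there are rare
mistakes, the agents segregate into two almost equal groups whose actions
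cancel, and $\sigma^2/N$ becomes arbitrarily small (Theorem 2). Neither result
requires a tuned parameter. Agents who merely learn $\theta\le1/2$ from their
virtual scores drive an efficient game to criticality (Theorem 3).

These effects have precedents. Johnson {\em et al.} \cite{seg} observed
self-segregation numerically in a different, evolutionary game. Zhong {\em et
al.} \cite{zhong} related the best fraction of contrarians to a crossover in
the success of the two types. The idea that competition makes markets
marginally efficient is due to Zhang, and was studied by Challet and Marsili for
agents who may abstain \cite{marginal}. Low-volatility Nash equilibria are
known from replica theory when agents correct their scores for market impact
\cite{cmz}. In Theorems 1 and 2 the scores are uncorrected, and each agent
picks a single number before it has seen its strategies.

We use the linear-payoff form of the MG. There are $N$ agents, with $N$ odd,
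and $P=2^m$ histories $\mu=1,\dots,P$. Agent $i$ holds two strategies
$\omega_i\pm\xi_i\in\{-1,1\}^P$. The $2NP$ entries of the strategies, which we
call the table, are independent and uniform. At time $t$ a history $\mu(t)$ is
announced. Until Theorem 3 the histories are independent and uniform. Agent $i$
takes an action $a_i(t)=\pm1$ and loses $a_i(t)A(t)$, where $A=\sum_ia_i$. A
strategy $a$ has virtual score $a\cdot U(t)$, where
\begin{equation}
U(t+1)=U(t)-A(t)\,e_{\mu(t)},\qquad U^\mu(0)=3^{-\mu}.
\end{equation}
Put $q_i=\xi_i\cdot U$ and $s_i=\sgn q_i$. The initial value only breaks ties:
it ensures that $U\ne0$, and that $|q_i|\ge3^{-P}$ whenever $\xi_i\ne0$.
Independently at each step, agent $i$ plays its worse strategy
$\omega_i-s_i\xi_i$ with probability $\theta_i$, and its better one otherwise.
We write $\lambda_i=1-2\theta_i$, $d_i=|\xi_i|^2/P$ and $\Omega=\sum_i\omega_i$.

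Let $\E_{\rm run}$ average over histories and coins, and let
$\av{X}=\lim_TT^{-1}\sum_{t<T}\E_{\rm run}X(t)$. The long-run loss of agent $i$
is $L_i=\av{a_iA}$, and $4\sigma^2=\av{A^2}=\sum_iL_i$. The $\theta_i$ come from
a finite menu $\Theta$. For each $N$ and $P$ there are then finitely many
tables and choices, so there is a sequence $T\to\infty$ along which all the
limits we use exist. Any such sequence may be taken.

Each agent chooses $\theta_i$ once, before the table is drawn. Suppose that the
choices are independent with law $\nu$, and let $\E$ average over the choices
and the table. The cost of the option $\theta$ is
$L(\theta)=\E[L_1\,|\,\theta_1=\theta]$, where $\theta_1$ is set to $\theta$
and the other choices follow $\nu$. This includes the effect of the choice on
the whole later course of the game. We call $\nu$ an
{\em $\eta$-equilibrium} if $\nu(\theta)\ge\eta$ for all $\theta\in\Theta$, with
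strict inequality only at minimizers of $L$. For $\eta=0$ this is a symmetric
Nash equilibrium. For $\eta>0$ each option is also taken by mistake with
probability $\eta$. Such equilibria exist whenever $\eta|\Theta|<1$ \cite{nash}.

We start from an exact expression for the losses. Given the past and the
history $\mu$, the mean of $A(t)$ is the component $B^\mu(t)$ of
\begin{equation}
B(t)=\Omega+\sum_i\lambda_is_i(t)\xi_i .
\end{equation}
This vector is the uncancelled part of the crowd, and the drift of $U$ is
$-B/P$. The discrete Tanaka formula reads
\begin{equation}
|q_i(t+1)|-|q_i(t)|=s_i(t)[q_i(t+1)-q_i(t)]+j_i(t), \label{tanaka}
\end{equation}
where $j_i(t)=2|q_i(t+1)|\le2N$ if $s_i$ switches and $j_i(t)=0$ otherwise. Let
$\ell_i=\av{j_i}\ge0$. Let $w$, $W$ and $\gamma_i$ be the limits of
$\E_{\rm run}U(T)/T$, $\E_{\rm run}|U(T)|/T$ and $\E_{\rm run}|q_i(T)|/T$. The
usual predictability is $H=P|w|^2$. Equation (\ref{tanaka}) gives
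$\av{s_i\xi_i\cdot B}/P=\ell_i-\gamma_i$, and $\av{B}=-Pw$. Hence
\begin{align}
L_i&=(1-\lambda_i^2)d_i-\omega_i\cdot w+\lambda_i(\ell_i-\gamma_i),\label{loss}\\
4\sigma^2&=\sum_i(1-\lambda_i^2)d_i+V,\qquad V=\av{|B|^2}/P.\label{vol}
\end{align}
An agent who follows its better strategy earns $\gamma_i$ from a persistent
lead, and pays $\ell_i$ for switching.

The phase of the game is determined by
\begin{equation}
F(u)=\Omega\cdot u+\sum_i\lambda_i|\xi_i\cdot u|,\qquad M=\min_{|u|=1}F(u).
\end{equation}
Write $x_\pm=\max(\pm x,0)$. Since $B\cdot U=F(U)$, we have
\begin{equation}
|B(t)|\ge\min_{|u|=1}|F(u)|\ge M_+ .\label{Blow}
\end{equation}

\head{Lemma 1.} {\em We always have $W\le M_-/P$. If all $\lambda_i\ge0$, then
$U(T)/T\to w$ in mean square, $|w|=M_-/P$, and $-Pw$ is the point of
$Z=\{\Omega+\sum_ix_i\xi_i:|x_i|\le\lambda_i\}$ nearest to the origin.}

\pf The numbers $R_t=(\E_{\rm run}|U(t)|^2)^{1/2}$ satisfy
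$R_{t+1}^2\le R_t^2+2M_-R_t/P+N^2$, which gives the first claim. If all
$\lambda_i\ge0$, then $F(u)=\max_{z'\in Z}z'\cdot u$, so the nearest point $z$
has norm $M_-$. For $D=U+tz/P$ we have
\[
(B-z)\cdot D=(B-z)\cdot U+(t/P)(B-z)\cdot z\ge0,
\]
because $B$ maximizes $z'\cdot U$ on $Z$ and $z$ is the nearest point. The
process $D$ has drift $(z-B)/P$ and bounded steps. Therefore
$\E_{\rm run}|D(T)|^2=O(T)$. \done

This is a form of the principle that the MG minimizes $H$ \cite{cmz}. For
$\theta_i\le1/2$, the efficient phase is $M>0$, the predictable phase is $M<0$,
and the critical surface is $M=0$.

We next collect the properties of the table that we need. Until Theorem 3 we
take $N\to\infty$ with $P/N\to\alpha\in(0,1/10)$. The $\lambda_i\in[-1,1]$ are
independent of each other and of the table, with a common law that may depend
on $N$. ``W.h.p.'' means with probability tending to one, and $C$ denotes
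constants that do not depend on $N$ or $\alpha$. Let ${\cal A}$ be the
$2N\times P$ table, and let $\Xi_I$ have rows $\xi_i$, $i\in I$. Put
$h(u)=\E|\xi_1\cdot u|$ and $g(u)=\E[\sgn(\xi_1\cdot u)\xi_1]$. For unit $u$,
the sharp Khintchine inequality \cite{szarek} gives $1/2\le h(u)\le1/\sqrt2$.

\head{Lemma 2.} {\em
(a) $\E\|{\cal A}\|^4\le CN^2$, and $\E\|\Xi_I\|^2\le C(|I|+P)$ for each fixed
$I$. W.h.p.\ $\|{\cal A}\|^2\le CN$, and $\|\Xi_S\|^2\le CP\ln(1/\alpha)$ for all
$|S|\le2P$. W.h.p.\ $|\Omega|^2\sim NP/2$, $\max_\mu|\Omega^\mu|\le N^{0.6}$,
$\min_id_i\ge1/3$, and $\sum_i|\xi_i^\mu|\sim N/2$ uniformly in $\mu$.

(b) There is $k=k(\alpha)$ such that w.h.p.\ every vector orthogonal to $2P$ of
the $\xi_i$ has at most $k$ nonzero coordinates.

(c) ${\rm Var}\,M\le CN$.

(d) For weights $c_i\in[-1,1]$ independent of the table, w.h.p.
\[
\sup_{|u|=1}\Big|\sum_ic_i\big(|\xi_i\cdot u|-h(u)\big)\Big|
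\le C\Big(P\sum_ic_i^2\Big)^{1/2}+o(N).
\]

(e) For a fixed set $I$ of $n\ge P$ agents,
$\E\sup_u|n^{-1}\sum_{i\in I}\sgn(\xi_i\cdot u)\xi_i-g(u)|^2\le CP/n$.}

\pf The standard inequalities used here can be found in Ref.~\cite{books}.

(a) An $n\times P$ matrix with independent centered entries in $[-1,1]$ has
norm at most $C(\sqrt n+\sqrt P+x)$ with probability at least $1-2e^{-x^2}$.
Apply this, with a union bound over $S$. The remaining claims follow from
Hoeffding's and Chebyshev's inequalities.

(b) If $u$ has more than $k$ nonzero coordinates, the
Erd\H{o}s--Littlewood--Offord inequality \cite{erdos} gives
$\Pr(\xi_1\cdot u=0)\le k^{-1/2}$. Suppose that $2P$ rows are orthogonal to
such a vector. Some $P$ of them have the same span as all $2P$. Choose such a
normal vector as a function of these $P$ rows. The other $P$ rows must be
orthogonal to it. The total probability is at most $4^Nk^{-P/2}$, which tends to
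zero for $k=\lceil17^{1/\alpha}\rceil$.

(c) The contribution of an agent to $F(u)$ lies between the values of
$a\cdot u$ for its two strategies. Resample one agent and evaluate $F$ at the
old minimizer. The Efron--Stein inequality gives
${\rm Var}\,M\le2(\E\|{\cal A}\|^2+2N)$.

(d) Symmetrization and contraction bound the mean by the first term. The
variance is $O(N)$, as in (c).

(e) Symmetrize and condition on the table. The vectors
$(\sgn(\xi_i\cdot u)\,\xi_i\cdot z)_{i\in I}$, $|z|\le1$, have norm at most
$\|\Xi_I\|$. They can be covered by $(C/\epsilon)^{CP}$ balls of radius
$\epsilon\|\Xi_I\|$: take a net for $z$, and for each of its points use the
Vapnik--Chervonenkis covering bound for half-spaces, with weights
$(\xi_i\cdot z)^2$. Dudley's inequality bounds the second moment of the
symmetrized supremum by $CP\|\Xi_I\|^2/n^2$. \done

It is enough to prove our theorems along subsequences. We may therefore assume
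that $\E\lambda_1\to\bar\lambda$ and, by (c), that $M/P$ tends in mean square
to a constant $r$. Note also that $|B|\le\sqrt N\|{\cal A}\|$. Thus $W$, $V/N$
and $N^{-1}\sum_i(\ell_i+\gamma_i+|\omega_i\cdot w|)$ are all at most
$C\|{\cal A}\|^2/P$. By (a), events of vanishing probability do not affect
their limiting means.

We can now locate the transition when all $\lambda_i\ge0$. For unit $u$, let
$\beta$ be the norm of its part on the coordinates with $|u^\mu|\le P^{-1/4}$.
Jensen's inequality and the central limit theorem give
$h(u)\ge\beta/\sqrt\pi-o(1)$ uniformly in $u$, with asymptotic equality when
$\beta=1$. By (a), $|\Omega\cdot u|\le\beta|\Omega|+o(N)$, so
$\Omega\cdot u\ge-\sqrt\pi|\Omega|h(u)-o(N)$. We combine this with (d) to bound
$M$ from below, and use $u=-\Omega/|\Omega|$ to bound it from above. With
$\lambda_*=\sqrt{\pi\alpha/2}$, the result is
\begin{equation}
\alpha r_+\ge\frac{\bar\lambda-\lambda_*}{2}-C\sqrt{\alpha\bar\lambda},\qquad
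\alpha r\le\frac{\bar\lambda-\lambda_*}{\sqrt\pi}+C\sqrt{\alpha\bar\lambda}.
\label{crit}
\end{equation}
The transition therefore occurs at $\bar\lambda=\lambda_*[1+O(\alpha^{1/4})]$,
whatever the law of the $\lambda_i\in[0,1]$. For the noiseless game at small
$\alpha$, Eqs.~(\ref{vol}), (\ref{Blow}) and (\ref{crit}) show that $\sigma^2/N$
is at least of order $1/\alpha$. Selfish choice removes this divergence.

\head{Theorem 1.} {\em Let the finite menu $\Theta\subset[0,1/2]$ contain $1/2$
and at least one other value. There is $\alpha_0(\Theta)>0$ such that, for
$\alpha<\alpha_0$, every sequence of symmetric Nash equilibria satisfies
\begin{equation}
\frac{\E\sigma^2}{N}\to\frac18,\qquad \frac{\E H}{N}\to0,\qquad
\limsup\Big|\E\theta_1-\frac12+\sqrt{\frac{\pi\alpha}{8}}\Big|\le C\alpha^{3/4}.
\end{equation}
Moreover, any sequence of finitely supported laws on $[0,1/2]$, in equilibrium
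or not, has $\liminf\E\sigma^2/N\ge1/8-C\sqrt\alpha$.}

\pf Call an agent active if $\lambda_i>0$. Let $\lambda_0$ be the least
positive value of $\lambda$ on the menu. We may assume that the probability of
being active tends to a limit $p$. Write $L_i=d_i-\omega_i\cdot w+G_i$, where
$G_i=\lambda_i(\ell_i-\gamma_i)-\lambda_i^2d_i$ vanishes for inactive agents.

Changing $\theta_1$ changes $M$ by at most $\sqrt P$. By Lemma 1, $|w|\to r_-$
in mean square for every value of $\theta_1$. Since $\Omega\in Z$, we have
$\sqrt\alpha\,r_-\le1/\sqrt2$. The evolution of $U$ depends on the $\omega_i$
only through $\Omega$. Given $\Omega$ and all the $\xi_i$, the mean of
$\omega_1^\mu$ is $\Omega^\mu/n_\mu$ if $\xi_1^\mu=0$ and is zero otherwise,
where $n_\mu=\#\{i:\xi_i^\mu=0\}$. This conditional mean vector has expected
squared norm at most $P/N$. By Cauchy--Schwarz,
\begin{equation}
\big|\E[\omega_1\cdot w\,|\,\theta_1=\theta]\big|\le\sqrt\alpha\,r_-+o(1).
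\label{omega}
\end{equation}

Let $I$ be the set of active agents, $n=|I|$, and
$S=\{i\in I:\xi_i\cdot w=0\}$. By Lemma 1, $\gamma_i=|\xi_i\cdot w|$, and for
$i\in I\setminus S$ we have $s_i(t)=\sgn(\xi_i\cdot w)$ with probability tending
to one as $t\to\infty$. So these agents have $\ell_i=0$, and in time averages
$B$ is a constant plus $y=\sum_{i\in S}\lambda_is_i\xi_i$. Since
$\av{y}\cdot\av{B}=0$, we get
$\sum_i\lambda_i\ell_i=\av{y\cdot B}/P=(\av{|y|^2}-|\av{y}|^2)/P$. Hence
\begin{equation}
\sum_iG_i\le\frac{|S|\,\|\Xi_S\|^2}{P}
-\lambda_0\sum_{i\in I}|\xi_i\cdot w|-\lambda_0^2\sum_{i\in I}d_i .
\label{gain}
\end{equation}

Suppose that $r<0$. By (\ref{crit}), $p\le\bar\lambda/\lambda_0<1$ for small
$\alpha$, so $\theta=1/2$ is used and is a best reply. Let $\E'$ denote
expectation with agent 1 conditioned to be active. (If no active value is used,
give agent 1 any one.) Equation (\ref{omega}) and the exchangeability of the
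active agents give
\begin{equation}
\E'\Big[\frac1n\sum_iG_i\Big]=\E'G_1\ge-2\sqrt\alpha\,r_--o(1)\ge-\sqrt2-o(1).
\label{indiff}
\end{equation}
Now $|Pw+\Omega|\le\sqrt n\|\Xi_I\|$, and so
$P\sum_I|\xi_i\cdot w|\ge\sum_I|\xi_i\cdot\Omega|-n\|\Xi_I\|^2$. Since
$\xi_i\cdot\omega_i=0$, we have
$\E|\xi_i\cdot\Omega|\ge\E|\Omega-\omega_i|/2\ge\sqrt{NP}/3$ for large $N$.
Equation (\ref{gain}) and Lemma 2(a) then yield
\[
\limsup\E'G_1\le-\frac{\lambda_0}{3\sqrt\alpha}+C\Big(1+\frac p\alpha\Big).
\]
For small $\alpha$, comparison with (\ref{indiff}) forces
$p\ge\lambda_0\sqrt\alpha/C$.

Thus $P/n$ is small, and (d) gives $\sum_I|\xi_i\cdot w|\ge n|w|/3$ w.h.p. By
Lemma 1, $F(w)=-P|w|^2<0$ w.h.p., so $|\Omega\cdot w|\ge\lambda_0n|w|/3$. As
$\max_\mu|\Omega^\mu|=o(N)$, the vector $w$ must have more than $k$ nonzero
coordinates. By (b), $|S|<2P$. Equation (\ref{gain}) now gives
\[
\limsup\E'G_1\le\frac{C\sqrt\alpha\ln(1/\alpha)}{\lambda_0}
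-\frac{\lambda_0r_-}{3}-\frac{\lambda_0^2}{3},
\]
which contradicts (\ref{indiff}) for small $\alpha$.

Therefore $r\ge0$. It follows that $\E H/N\to0$, and (\ref{omega}) gives
$L(1/2)\to1/2$. In equilibrium $4\E\sigma^2/N=\E L_1\le L(1/2)$. On the other
hand, for any law on $[0,1/2]$, Eqs.~(\ref{vol}) and (\ref{Blow}) give
\begin{equation}
\liminf4\E\sigma^2/N\ge(1-\bar\lambda)/2+\alpha r_+^2 .\label{floor}
\end{equation}
Hence $0\le\alpha r\le(\alpha\bar\lambda/2)^{1/2}$, and (\ref{crit}) implies
$|\bar\lambda-\lambda_*|\le C\alpha^{3/4}$. In particular $p<1$. The value
$\theta=1/2$ is thus used, and $\E L_1=L(1/2)\to1/2$.

For the last claim, (\ref{crit}) gives $\bar\lambda/2\le\alpha r_++C\sqrt\alpha$.
Insert this in (\ref{floor}) and use $r_+^2-r_+\ge-1/4$. \done

The plateau has a simple origin. In an efficient game, an agent who tosses a
fair coin between its strategies loses $1/2$ per step on average, whatever the
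crowd does. Competition brings everyone else to the same loss. Almost all of
the remaining volatility is the noise of the coins, which Ref.~\cite{hart}
identified as the obstacle to complete cancellation.

To remove this noise the agents need values $\theta>1/2$. The function $F$ may
then be nonconvex, and the second part of Lemma 1 is lost. The following lemma
replaces it. It shows that most agents stop switching, without identifying the
state that the game reaches.

\head{Lemma 3.} {\em If all $|\lambda_i|<1$ and $r<0$, then w.h.p.\
$\sum_i\ell_i\le[CPV\ln(1/\alpha)]^{1/2}$.}

\pf {\em Step 1: descent directions.} Let $J$ be a set of $k$ histories and let
$x$ be a vector supported on $J$, possibly zero. Define
\[
F_x(y)=\Omega\cdot y+\sum_{\xi_i\cdot x\ne0}\lambda_i\sgn(\xi_i\cdot x)\,\xi_i\cdot y
+\sum_{\xi_i\cdot x=0}\lambda_i|\xi_i\cdot y| .
\]
Let $M_J$ be the minimum of $F$ over unit vectors that vanish on $J$. Choose a
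minimizer $y_J$ depending only on $\lambda$ and the columns of the table
outside $J$. We claim that w.h.p.\ $F_x(y_J)<0$ for all such $J$ and $x$.

Fix $\lambda$. Changing one entry in column $\mu$ changes $F(u)$ by at most
$2|u^\mu|$. For unit $u$ the squares of these bounds sum to $8N$ over the table.
By Talagrand's convex distance inequality \cite{books}, $M_J$ differs from its
median by more than $v$ with probability at most $4e^{-v^2/32N}$. So w.h.p.\ all
the $M_J$ are within $o(N)$ of their common mean $\E[M_J|\lambda]$. For a
uniformly random $J$, a global minimizer of $F$ on the sphere has expected
squared norm $k/P$ on $J$. Also $F$ is $\sqrt N\|{\cal A}\|$-Lipschitz. Hence
$\E[M_J|\lambda]\le\E[M|\lambda]+o(N)$, and w.h.p.\ $M_J\le rP/2$ for all $J$.

Now condition also on the columns outside $J$. The signs $\sgn(\xi_i\cdot x)$
are independent and symmetric, and each vanishes with probability
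$\phi\ge2^{-k}$. Since $F(y_J)\le F(-y_J)$, we have $\Omega\cdot y_J\le0$. The
conditional mean of $F_x(y_J)$ is therefore
$\phi M_J+(1-\phi)\,\Omega\cdot y_J\le\phi M_J$. When $M_J\le rP/2$ and
$\sum_i(\xi_i\cdot y_J)^2\le CN$, Hoeffding's inequality shows that
$F_x(y_J)\ge0$ has probability exponentially small in $N$. There are at most
$P^k3^{3^k}$ choices of $J$ and of the map $\xi\mapsto\sgn(\xi\cdot x)$. This
proves the claim.

From now on fix $\lambda$ and a table for which the claim and Lemma 2(a,b) hold.

{\em Step 2: escape.} Let $S$ be a set of at least $2P$ agents, and let $X$ be
the span of their $\xi_i$. Suppose that $x\in X^\perp$ has $\xi_i\cdot x\ne0$ for
all $i\notin S$. Consider the reduced game in which $s_i$ is held at
$\sgn(\xi_i\cdot x)$ for $i\notin S$. The projection $Y$ of $U$ on $X$ is then a
Markov chain. We show that, for each $R$, the expected number of visits to
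$\{|Y|\le R\}$ is at most some finite $K_R$, from any initial state.

By (b), a generic vector of $X^\perp$ has at most $k$ nonzero coordinates. So
$X^\perp$ is supported on a set $J$ of size $k$, and $y_J\in X$. By Step 1, the
function $F_x(y)/P+|y|^2/2$ has a negative minimum on $X$, attained at some
$y_*\ne0$. Choose $0<\rho<|y_*|/2$ such that no nonzero $\xi_i\cdot y_*$ changes
sign within distance $\rho$ of $y_*$. Put $\tau=t+t_0$ and $D=Y-\tau y_*$.

While $|D|\le\rho\tau$, we have $F_x(y)=B\cdot y$ on the segment from $y_*$ to
$Y/\tau$. Minimality of $y_*$ gives $(B/P+y_*)\cdot D\ge0$. So $|D|^2$ increases
in conditional mean by at most $c_0=(N+|y_*|)^2$ per step, and
$|D|^2/\tau^2+c_0/\tau$ is a nonnegative supermartingale until $|D|>\rho\tau$.
Take $t_0$ large, and suppose that initially $|D|\le N\sqrt P$. By the maximal
inequality, with probability at least $1/2$ we have $|D|\le\rho\tau$, and hence
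$|Y|>R$, for ever.

All coin outcomes are possible, and $|\Omega^\mu|<\sum_i|\xi_i^\mu|$. So any
coordinate of $U$ can be moved in either direction, by an amount between $1$ and
$N$, with probability bounded below. From $\{|Y|\le R\}$ the chain can therefore
come within $N\sqrt P$ of $t_0y_*$ in bounded time, with probability bounded
below. This proves that $K_R$ is finite.

{\em Step 3: few agents are near a tie.} Take any limit point of the
time-averaged laws of $(q_i)_{i\le N}$ in the compact space
$[-\infty,\infty]^N$. Suppose that it gives positive mass to points with at
least $2P$ finite coordinates. Then there are a set $S$ with $|S|\ge2P$, signs
$s_i^*$, and numbers $R_1,f>0$ such that, for every integer $K$, the open set
\[
O_K=\{|q_i|<R_1\ \text{for}\ i\in S,\quad s_i^*q_i>KN\ \text{for}\ i\notin S\}
\]
is visited with upper mean frequency at least $f$. On $O_K$ we have $|Y|\le R$,
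with $R$ independent of $K$. For large $K$, the component $x\in X^\perp$ of a
state in $O_K$ thus has $\sgn(\xi_i\cdot x)=s_i^*$ for $i\notin S$. From such a
state the game agrees with the reduced game for $K$ steps. A block of $K$ steps
therefore contains at most $K_R$ visits to $O_K$ on average. So $f\le K_R/K$ for
all large $K$, a contradiction.

It follows that, for each $K$, the set $S(t)=\{i:|q_i(t)|\le KN\}$ has $2P$ or
more members with mean frequency zero.

{\em Step 4: the cost of switching.} Sum (\ref{tanaka}) over the $K$ steps
starting at $t$, and split the change of $q_i$ into drift and martingale parts.
Conditionally on the state at time $t$,
\begin{equation}
\sum_{t'=t}^{t+K-1}\E_{\rm run}j_i(t')
\le\frac2P\sum_{t'=t}^{t+K-1}\E_{\rm run}|\xi_i\cdot B(t')|+N\sqrt K .
\label{block}
\end{equation}
Only agents in $S(t)$ can switch during these steps. If $|S(t)|<2P$, then (a)
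gives $\sum_{i\in S(t)}|\xi_i\cdot B|\le CP\sqrt{\ln(1/\alpha)}\,|B|$. Sum
(\ref{block}) over $S(t)$, average over $t$, divide by $K$ and let $K\to\infty$.
This gives $\sum_i\ell_i\le C\sqrt{\ln(1/\alpha)}\,\av{|B|}$, and
$\av{|B|}^2\le PV$. \done

To apply Lemma 3 we let the agents tremble. At each step, with probability
$\delta_N\in(0,1)$, an agent uses a fair coin in place of its own. Thus
$\lambda_i=(1-\delta_N)(1-2\theta_i)$. We assume that $\delta_N\to0$, at any
rate.

\head{Theorem 2.} {\em Let the finite menu $\Theta\subset[0,1]$ contain $0$ and
$1$, and let the agents tremble. There are $c,C>0$, depending only on $\Theta$,
with the following property. If $0<\eta\le c$ and
$\alpha\ln(1/\alpha)\le c\eta^2$, every sequence of $\eta$-equilibria satisfies
\begin{equation}
\limsup\frac{\E\sigma^2}{N}\le
C\Big[(|\Theta|-2)\,\eta+\frac{\alpha\ln(1/\alpha)}{\eta^2}\Big].\label{main2}
\end{equation}
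The population segregates into two nearly equal groups, in the sense that
\begin{equation}
\E[\theta_1(1-\theta_1)]\le2\E\sigma^2/N,\qquad
\limsup|\E\theta_1-1/2|\le C\sqrt\alpha .\label{seg}
\end{equation}
For $\Theta=\{0,1\}$, small $\alpha$ and large $N$, there is an exact symmetric
Nash equilibrium with $\E\sigma^2\le CP\ln(N/P)$.}

\pf Pass to a subsequence along which the set
$\Theta_*=\{\theta:\nu(\theta)>\eta\}$ is fixed and all the following limits
exist. Let $\bar W$, $\bar V$, $\bar L$ and $\bar\ell$ be the limits of $\E W$,
$\E V/N$, $4\E\sigma^2/N$ and $\E\ell_1$. Let $L_\theta$, $\ell_{(\theta)}$,
$\gamma_{(\theta)}$ and $e_\theta$ be the limiting means of $L_i$, $\ell_i$,
$\gamma_i$ and $-\omega_i\cdot w$ for an agent of type $\theta$. With
$\lambda=1-2\theta$, Eq.~(\ref{loss}) becomes
\begin{equation}
L_\theta=\tfrac12(1-\lambda^2)+e_\theta+\lambda(\ell_{(\theta)}-\gamma_{(\theta)}).
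\label{types}
\end{equation}
Every member of $\Theta_*$ minimizes $L_\theta$.

Each type has $n\ge(\eta-o(1))N$ members w.h.p., so its means can be computed by
averaging over its members. Their $\omega_i$ have a sum of norm at most
$\sqrt{nP}$ w.h.p. Since $\alpha/\eta$ is small, this and Lemma 2(d) give
\begin{equation}
|e_\theta|\le\bar W/30,\qquad \bar W/3\le\gamma_{(\theta)}\le\bar W .\label{eg}
\end{equation}
By (d), w.h.p.\ we also have, for all unit $u$,
\begin{equation}
|F(u)/N-\bar\lambda h(u)|\le C\sqrt\alpha .\label{mean}
\end{equation}
Let $\lambda_0$ be the least nonzero $|\lambda|$ on the menu, and take
$c\le\lambda_0/(4|\Theta|)$. If all members of $\Theta_*$ have $\lambda>0$, then
$\bar\lambda\ge\lambda_0/2$, and (\ref{mean}) gives $r>0$ when $c$ is small.
Similarly, if they all have $\lambda<0$, then $r<0$.

Suppose first that $r<0$. Lemma 3 gives $\bar\ell^{\,2}\le\kappa\bar V$, with
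$\kappa=C\alpha\ln(1/\alpha)$. Equations (\ref{vol}), (\ref{types}) and
(\ref{eg}) give $\bar V\le2\bar W+\bar\ell$. Hence
$\bar\ell\le\kappa+\sqrt{2\kappa\bar W}$, and
\[
\ell_{(\theta)}\le\bar\ell/\eta\le\bar W/20+\kappa',\qquad
\kappa'=11\kappa/\eta^2 .
\]
By (\ref{types}), the type $\theta=0$ has loss at most $-\bar W/4+\kappa'$. Any
type with $\lambda\le0$ has loss at least $-\bar W/12-\kappa'$. One such type
belongs to $\Theta_*$, so $\bar W\le12\kappa'$. Thus
$L_\theta=(1-\lambda^2)/2+O(\kappa')$ for every $\theta$. The two extreme types
and the members of $\Theta_*$ have loss at most $O(\kappa')$, and each remaining
type has probability $\eta$. This proves (\ref{main2}).

Suppose next that $r\ge0$. Lemma 1 gives $\bar W=0$, so
$L_\theta=(1-\lambda^2)/2+\lambda\ell_{(\theta)}$. The type $\theta=1$ has loss
$-\ell_{(1)}\le0$. Some member of $\Theta_*$ has $\lambda\ge0$, and therefore a
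nonnegative loss. The minimum loss is thus zero. This member must be $\theta=0$,
and $\ell_{(0)}=\ell_{(1)}=0$. Apply Lemma 2(e) to the types $\theta$ and $0$,
and use $\ell_i-\gamma_i=\av{s_i\xi_i\cdot B}/P$. Cauchy--Schwarz gives
$|\ell_{(\theta)}-\ell_{(0)}|\le C(\bar V/\eta)^{1/2}$. Since $\bar V\le\bar L$,
\[
\bar L\le(|\Theta|-2)\,\eta\,\big[\tfrac12+C(\bar L/\eta)^{1/2}\big].
\]
This again implies (\ref{main2}).

The first bound in (\ref{seg}) follows from (\ref{vol}). For the second,
(\ref{Blow}) and (\ref{mean}) give
$|\bar\lambda|/2\le C\sqrt\alpha+(\alpha\bar V)^{1/2}$, and $\bar V\le C$ by
(\ref{main2}). Finally, take $\Theta=\{0,1\}$ and $\eta=c$. For small $\alpha$
and large $N$, Eq.~(\ref{seg}) shows that both probabilities in an
$\eta$-equilibrium exceed $\eta$. Both options are then best replies, so this is
a Nash equilibrium. \done

So far the agents have known the long-run consequences of their choices. We
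finish with agents who know only their virtual scores, and return to the range
$0\le\theta_i\le1/2$ without trembles. Half the advantage of the better-ranked
strategy at step $t$ is $y_i(t)=s_i(t)[q_i(t+1)-q_i(t)]$. Let each agent adjust
its coin by
\begin{equation}
\lambda_i(t+1)=\min\big\{1,[\lambda_i(t)+\epsilon_ty_i(t)]_+\big\},\qquad
\epsilon_t\downarrow0,\quad t\epsilon_t\to\infty .\label{learn}
\end{equation}
The histories may now be random or real; a real history records the last $m$
signs of $A$. We write $F_1$ for $F$ with all $\lambda_i=1$, and $M(t)$ for the
value of $M$ at $\lambda(t)$. Averages $\av{\cdot}$ are now upper limits over
all $T$.

\head{Theorem 3.} {\em Fix $N$, $P$ and any table with $F_1\ge0$. For real or
random histories and any $\lambda(0)\in[0,1]^N$, the rule (\ref{learn}) gives
\begin{equation}
\av{|B|^2}=0,\qquad \av{|M(t)|}=0,\qquad
\sigma^2\le\frac14\max_\mu\sum_i|\xi_i^\mu| .
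\end{equation}}

By Lemma 1, the hypothesis says exactly that the noiseless game with random
histories has $H=0$. It holds w.h.p.\ at small $\alpha$, by (\ref{crit}), and
replica theory places its boundary at $\alpha\approx0.3374$ \cite{cmz}. For a
random table at fixed $\alpha$, the last bound is $N/8+o(N)$ w.h.p.

\pf We use Zinkevich's regret bound, in the way that Blum, Even-Dar and Ligett
use regret for routing games \cite{regret}. For $x\in[0,1]$, Eq.~(\ref{learn})
gives
\[
[x-\lambda_i(t)]\,y_i(t)\le
\frac{[\lambda_i(t)-x]^2-[\lambda_i(t+1)-x]^2}{2\epsilon_t}+\frac{\epsilon_tN^2}{2}.
\]
The sum over any subinterval of $[0,T)$ is at most
$1/(2\epsilon_T)+N^2\sum_{t<T}\epsilon_t=o(T)$. Let $t_i$ be the least time such
that $s_i$ is constant on $[t_i,T]$. Then $|q_i(t_i)|\le N$. Taking $x=0$ before
$t_i$ and $x=1$ from $t_i$ on, we obtain
$\sum_{t<T}\lambda_iy_i\ge|q_i(T)|-o(T)$. Put $b(t)=B^{\mu(t)}(t)$. Summing over
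$i$ and adding $\Omega\cdot[U(T)-U(0)]$ gives
\[
-\sum_{t<T}b(t)A(t)\ge F_1(U(T))-o(T)\ge-o(T),
\]
with a deterministic error term. Since $b$ is the conditional mean of $A$, it
follows that $\av{b^2}=0$. This gives the bound on $\sigma^2$, and for random
histories it gives $\av{|B|^2}=0$.

For real histories we must also control the components of $B$ that are not being
played. Equation (\ref{block}) holds with $|b|$ in place of $|\xi_i\cdot B|/P$,
so $\av{j_i}=0$. A switch has $j_i\ge2\cdot3^{-P}$, so switches have mean
frequency zero. Fix a history $\mu_0$ and $0<\zeta\le1/2$. Call $t$ bad if,
during $[t,t+m]$, some agent switches or $|b|$ exceeds $\zeta$. Bad times have
mean frequency zero.

Since $1\le|A|\le N$, each outcome has conditional probability at least
$1/(2N+2)$ whenever $|b|\le1/2$. So, with conditional probability at least
$(2N+2)^{-m}$, either $t$ is bad or $\mu(t+m)=\mu_0$. Without switches,
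$B^{\mu_0}$ changes by at most $mN^2\epsilon_t$ in these $m$ steps. If $t$ is
large and $|B^{\mu_0}(t)|>2\zeta$, the second alternative therefore also makes
$t$ bad. Hence $|B^{\mu_0}|>2\zeta$ has mean frequency zero, and
$\av{|B|^2}=0$.

Finally, $|B|\ge M_+$ by (\ref{Blow}), and $|B|\ge M_-$ because $B\in Z$. Thus
$\av{|M(t)|}=0$. \done

Several questions remain open. Our proofs use linear payoffs, whereas
Ref.~\cite{hart} awards one point per correct prediction. Theorems 1 and 2
concern symmetric equilibria and random histories, and the permitted range of
$\alpha$ depends on the menu. They also take $T\to\infty$ before $N\to\infty$.
This matters in Theorem 2, since the escape in Lemma 3 may take a very long time
and we have no useful bound on it.

Within these limits, crowd--anticrowd cancellation needs no designer. In an
efficient game the followers pay for switching and the contrarians collect. In a
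sufficiently predictable game the followers gain. Self-interest therefore moves
the population to the point where these effects balance, and the volatility left
there depends on whether agents may oppose their own rankings.

\end{document}
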